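# Sharp Width Bounds for Alternate Estimation of the Class-Prior in Population with Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the alternate estimation method of Kato et al. (2018) for positive and unlabeled data extends to neural networks. We work in population and in dimension $d\ge2$. We assume that the positive density is bounded above and below, and that the negative density vanishes to order $\gamma$ at one interior point. Let the classifier be a one-hidden-layer ReLU network with $m$ units and unrestricted weights. If the cap $1-\epsilon$ on its score is close enough to one, depending on $m$ and the distribution, then the limit of the method overestimates the class-prior by
$$\Theta\big(m^{-2\gamma/(2d+\gamma-1)}\big).$$
Both bounds hold for every such distribution. In contrast, $d+2$ units arranged in two hidden layers give a bias that vanishes as $\epsilon\to0$. The proof determines, up to constants, the width that one hidden layer needs to approximate a narrow band-limited bump to polynomially small $L^1$ error.

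## 1 Introduction

We consider the estimation of the class-prior $\pi=p(y=+1)$ from positive and unlabeled (PU) data in the case-control scenario (Elkan and Noto, 2008; Ward et al., 2009). Unbiased PU learning needs this number in order to evaluate the risk of a classifier (du Plessis et al., 2015; Kiryo et al., 2017).

Blanchard et al. (2010) identified $\pi$ under an irreducibility condition, and Ramaswamy et al. (2016) gave a kernel estimator. Kato et al. (2018) proposed *alternate estimation*, which minimizes the logistic PU risk under the current prior and then replaces the prior by the mean score of the classifier. Garg et al. (2021) later developed another alternating method. Kato et al. proved convergence in population, with error $O(k^{-1/d})$ after $k$ rounds for Lipschitz densities. Their proof uses the minimizer over all score functions, and they named neural networks as a future direction.

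We show that the error of this extension depends on how well a network can concentrate its mass near a point. There are several results on such questions. Chui et al. (1994) showed qualitatively that one hidden layer of threshold units cannot localize, whereas two can. Ongie et al. (2020) and Wojtowytsch (2022) studied the weight norm that a ReLU network needs for a bump. Eldan and Shamir (2016) and Safran (2026) proved depth separations with unrestricted weights, for specially constructed distributions in growing dimension. In fixed dimension, Siegel and Xu (2024) and Wang (2026) found sharp worst-case rates over function classes, and Liu et al. (2026) proved inverse inequalities for quasi-uniformly placed units. To our knowledge, the width needed for localization was not known, nor was the limit of alternate estimation with a network.

In this paper, we determine the order of both. Suppose that the negative density vanishes to order $\gamma$ at one point (Assumption 1). With $m$ hidden ReLU units and a sufficiently small $\epsilon$, the population algorithm converges to a value above $\pi$ by the order $m^{-2\gamma/(2d+\gamma-1)}$. For $\gamma=1$ this is $m^{-1/d}$, so infinitely many rounds with $m$ units give the same order of error as $m$ rounds of the unrestricted algorithm. The lower bound comes from an inverse inequality that assumes nothing about the size of the weights or the separation of the units. The upper bound comes from placing the units on a lattice, so that their errors cancel on most of the input space.

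## 2 Formulation of PU Learning

In this section, we fix the notation and recall the PU risk.

Let $\mathcal X\subset\mathbb R^d$, $d\ge2$, be compact and convex. Let $p_\pm(x)=p(x|y=\pm1)$ be densities on $\mathcal X$. Unlabeled data have the density
$$p=\pi p_++(1-\pi)p_-,\qquad 0<\pi<1.$$
We write $\mathbb E_1$, $\mathbb E_{-1}$ and $\mathbb E_X$ for expectations under $p_+$, $p_-$ and $p$. For any other function $g$, the symbols $g_+$ and $g_-$ denote its positive and negative parts. $B_r$ is the Euclidean ball of radius $r$ about the origin, and $\asymp$ denotes equality up to constant factors.

The score function is $f=\sigma(g)$, where $\sigma(t)=1/(1+e^{-t})$. Under a candidate prior $\kappa$, the unbiased logistic risk is
$$R^\kappa(g)=\mathbb E_X[\log(1+e^{g})]-\kappa\,\mathbb E_1[g].$$
Kato et al. require $f\le1-\epsilon$. For $0<\epsilon<1/2$, this means
$$g\le M:=\log\frac{1-\epsilon}{\epsilon}.$$

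## 3 Alternate Estimation with Neural Networks

In this section, we define the algorithm for a given model and find the order of its bias for one hidden layer.

### 3.1 Algorithm in Population

A *model* is a set $\mathcal G$ of continuous functions on $\mathcal X$ that contains the constants and is closed under $g\mapsto ag+b$ for $a>0$ and $b\in\mathbb R$. Our main model is
$$\mathcal N_m=\Big\{\ell(x)+\sum_{j=1}^m a_j(\omega_j\cdot x-o_j)_+\ :\ \ell\text{ affine},\ |\omega_j|=1,\ a_j,o_j\in\mathbb R\Big\},\qquad m\ge1.$$
Starting from $\pi^{(0)}\in(\pi,1]$, the algorithm repeats two steps.

- With $\kappa=\pi^{(k)}$, minimize $R^\kappa(g)$ over $g\in\mathcal G$ subject to $g\le M$ on $\mathcal X$.
- Set $\pi^{(k+1)}=\mathbb E_X[\sigma(g)]$.

We denote the infimum in the first step by $V(\kappa,M)$, and the infimum without the constraint by $V(\kappa,\infty)$. A minimizer need not exist, so we allow $\pi^{(k+1)}$ to be any limit of $\mathbb E_X[\sigma(g_n)]$ along a minimizing sequence. Exact minimization is a special case. Our results hold for every run, that is, for every way of making these choices.

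### 3.2 The Non-negative Class-prior of a Model

**Assumptions:** We consider distributions whose posterior $p(y=+1|x)$ reaches one at a single point.

**Assumption 1.** There are an interior point $x^*$ of $\mathcal X$ and constants $\gamma>0$ and $C_0\ge1$ such that, on $\mathcal X$,
$$C_0^{-1}\le p_+(x)\le C_0,\qquad C_0^{-1}|x-x^*|^\gamma\le p_-(x)\le C_0|x-x^*|^\gamma .$$

An example is $\mathcal X=[-1,1]^d$ with uniform $p_+$ and $p_-\propto|x|^\gamma$. These densities are Lipschitz on $\mathcal X$ for $\gamma=1$ and smooth on $\mathcal X$ for $\gamma=2$.

The unrestricted algorithm works on all distributions that satisfy the assumption. Its update is $\pi^{(k+1)}=\int\min\{\pi^{(k)}p_+,(1-\epsilon)p\}$, and its target is $\pi_{\max}=(1-\epsilon)\pi$. The gap $\delta_k=\pi^{(k)}-\pi_{\max}$ satisfies
$$\delta_k-\delta_{k+1}=\int\big(\delta_kp_+-(1-\epsilon)(1-\pi)p_-\big)_+\asymp\delta_k^{1+d/\gamma},$$
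so $\delta_k\asymp k^{-\gamma/d}$. Kato et al. assume that $\pi_{\max}$ is the true prior. We keep the distribution fixed as $\epsilon$ varies. Since $\pi_{\max}<\pi$, our lower bounds on overestimation apply to either target.

For a restricted model, a different quantity takes the place of $\pi_{\max}$.

**Definition 1 (Non-negative class-prior of a model).**
$$\pi_{\mathcal G}=\sup\{\kappa\ge0:\ R^\kappa(g)\ge0\text{ for all }g\in\mathcal G\}.$$

Scaling $g$ and using $t_+\le\log(1+e^t)\le t_++\log2$ gives
$$\pi_{\mathcal G}=\inf_g\frac{\mathbb E_X[g_+]}{\mathbb E_1[g]}=\pi+\inf_g\frac{\pi\mathbb E_1[g_-]+(1-\pi)\mathbb E_{-1}[g_+]}{\mathbb E_1[g]},\tag{1}$$
where the infima are over $g\in\mathcal G$ with $\mathbb E_1[g]>0$. This is an analogue of the infimum over sets in Blanchard et al. (2010). It shows that $\pi\le\pi_{\mathcal G}\le1$. For $\pi_{\mathcal G}$ to be close to $\pi$, the model must contain an almost non-negative function whose mass lies near $x^*$.

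**Theoretical Guarantee and Lower Bound:** We use five lemmas. All proofs are in the Appendix. The first two connect the algorithm with $\pi_{\mathcal G}$.

**Lemma 1.** *For any model $\mathcal G$, let one round take $\kappa\in[0,1]$ to $\kappa'$. Then:*

*(a) $\min\{\kappa,\pi_{\mathcal G}\}-1/M\le\kappa'\le\kappa$.*

*(b) $\kappa-\kappa'\ge\kappa\mathbb E_1[v]-\mathbb E_X[v_+]-1/M$ for every $v\in\mathcal G$ with $v\le1$.*

*(c) If $V(\kappa,M)=V(\kappa,\infty)$, then $\kappa'=\kappa$.*

Hence every run decreases to a limit $\pi^{(\infty)}$. For every $v\in\mathcal G$ with $v\le1$ and $\mathbb E_1[v]>0$,
$$\pi^{(k)}\ge\min\{\pi^{(0)},\pi_{\mathcal G}\}-\frac kM,\qquad \pi^{(\infty)}\le\frac{\mathbb E_X[v_+]+1/M}{\mathbb E_1[v]}.\tag{2}$$
The first bound leaves room for a slow drift toward $\pi$. The next lemma gives intervals of fixed points that stop this drift.

**Lemma 2.** *Suppose that Assumption 1 holds and $\mathcal G=\mathcal N_m$. Every nonempty open subinterval of $(0,\pi_{\mathcal N_{2m}})$ contains a closed interval $I$ of positive length such that, for some $M_0$, we have $V(\kappa,M)=V(\kappa,\infty)$ for all $\kappa\in I$ and $M\ge M_0$.*

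The other three lemmas concern networks as functions on $\mathbb R^d$. Lemma 3 takes the place of a bound on the weights.

**Lemma 3.** *There are $\rho_0\ge2$ and $C$, depending only on $d$, with the following property. Every $g\in\mathcal N_m$ agrees on $B_1$ with some $\bar g\in\mathcal N_m$ such that*
$$\int_{\mathbb R^d}|\bar g(x)|(1+|x|)^{-d-2}dx\le Cm^7\|g\|_{L^1(B_{\rho_0})}.$$

Next, write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$. Since $2t_+=t+|t|$, every network has the form
$$g(t,z)=g_0(z)+c_0t+\sum_jc_j|t-b_j-u_j\cdot z|\tag{3}$$
with distinct points $\theta_j=(b_j,u_j)\in\mathbb R^d$. We call $u_j$ the slope of a unit, and we put $\alpha_g(F)=\sum_jc_jF(\theta_j)$.

**Lemma 4.** *Let $g$ be a network (3) of any width. Suppose that $K\ge1$ and that $\#\{j:|u_j|\le\rho\}\le K\rho^d$ for all $\rho\ge1$. Then, for every ball $Z\subset\mathbb R^{d-1}$, integer $A\ge d+2$ and Schwartz function $F$ on $\mathbb R^d$,*
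$$|\alpha_g(F)|\le CK^2\int_{\mathbb R\times Z}|g(t,z)|(1+|t|)^{-A}\,dt\,dz,$$
*where $C$ depends only on $d$, $Z$, $A$ and $F$.*

For the construction, fix a Schwartz function $U\ge0$ with $\int U=1$ whose Fourier transform, normalized as in the Appendix, is supported in $B_{1/4}$. Put $U_N(x)=N^dU(Nx)$.

**Lemma 5.** *For all integers $N,n\ge1$ and every $K\ge1$, there is a one-hidden-layer ReLU network $g$ with at most $CN^{d-1}K$ units such that*
$$\|g-U_N\|_{L^1([-1,1]^d)}\le CNK^{-2}+C_nN^{-n}.$$
*The constants do not depend on $N$ or $K$.*

Lemmas 4 and 5 explain our exponent. A bump of radius $1/N$ uses $N^{d-1}$ directions. With $K$ kinks in each direction, a ripple of mass $N/K^2$ remains far from the bump. In (1), this ripple must not exceed the cost $N^{-\gamma}$ of the bump itself. This gives $K\asymp N^{(1+\gamma)/2}$ and $m\asymp N^{d+(\gamma-1)/2}$.

**Theorem 1.** *Under Assumption 1,*
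$$\pi_{\mathcal N_m}-\pi\asymp m^{-2\gamma/(2d+\gamma-1)},$$
*with constants that depend on the distribution but not on $m$.*

**Corollary 1.** *For fixed $d\ge2$ and $\gamma>0$, the least $m$ such that some $g\in\mathcal N_m$ satisfies $\|g-U_N\|_{L^1([-1,1]^d)}\le N^{-\gamma}$ is of order $N^{d+(\gamma-1)/2}$ as $N\to\infty$.*

For comparison, $U_N$ has variation norm $O(N^{d+1})$. The general rate $m^{-1/2-3/(2d)}$ of Siegel and Xu (2024) then gives the width $N^{2d(d+1+\gamma)/(d+3)}$, whose exponent is about twice ours for large $d$.

Our main theorem concerns the limit of the algorithm.

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $\pi^{(0)}\in(\pi,1]$. There are $c,C>0$ with the following property. For every $m\ge1$ there is $\epsilon_m>0$ such that, for every $\epsilon\in(0,\epsilon_m]$, every run of the population algorithm with the model $\mathcal N_m$ satisfies*
$$c\,m^{-2\gamma/(2d+\gamma-1)}\le\pi^{(\infty)}-\pi\le C\,m^{-2\gamma/(2d+\gamma-1)}.$$

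**Role of $\epsilon$:** The cap moves the target of the unrestricted algorithm from $\pi$ to $(1-\epsilon)\pi$, so small $\epsilon$ is the regime in which that algorithm recovers $\pi$. The threshold $\epsilon_m$ depends on the distribution and on $\pi^{(0)}$, and our proof gives no value for it. An explicit bound is available for finitely many rounds. By (2) and Theorem 1, for every $\epsilon<1/2$,
$$\pi^{(k)}-\pi\ge c\,m^{-2\gamma/(2d+\gamma-1)}-k/M .$$

## 4 Comparison with Other Models

In this section, we examine which changes to the model reduce the error.

**A fixed grid:** Let $\mathcal G$ be the continuous piecewise multilinear functions on a regular grid with $m$ nodes. One hat function near $x^*$ in (1) gives $\pi_{\mathcal G}-\pi=O(m^{-\gamma/d})$. For $\gamma>1$, this linear model is therefore polynomially better than a fully trained network with $m$ units.

**Other activations:** Let $\mathcal R_m$ consist of the sums $\sum_{j=1}^m\phi_j(\omega_j\cdot x)$ with arbitrary continuous $\phi_j$. Even with a separately chosen activation for each unit, a gap remains.

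**Theorem 3.** *Under Assumption 1, $\pi_{\mathcal R_m}-\pi\asymp m^{-\gamma/(d-1)}$. Hence, for fixed $\pi^{(0)}\in(\pi,1]$, every run with a model $\mathcal G\subset\mathcal R_m$ satisfies $\pi^{(k)}-\pi\ge c\,m^{-\gamma/(d-1)}-k/M$.*

The scale $m^{-1/(d-1)}$ is familiar from worst-case ridge approximation (Maiorov, 1999). The proof uses a function that is invisible from $m$ directions, an idea from tomography (Logan, 1975).

**A second hidden layer:** Let
$$\mathcal C=\{a+(g-a)_+-(g-b)_+\ :\ g\in\mathcal N_d,\ a\le b\}.$$
These networks have $d+2$ units, two of which clip the output to $[a,b]$. As in Chui et al. (1994), the second layer permits exact localization.

**Theorem 4.** *Under Assumption 1, for every $\epsilon\le1/4$, every run of the population algorithm with the model $\mathcal C$ satisfies $|\pi^{(\infty)}-\pi|\le CM^{-\gamma/(d+\gamma)}$.*

Thus, as $\epsilon\to0$, one fixed architecture with two hidden layers reaches every accuracy $\delta$. One hidden layer needs a width of order $\delta^{-(2d+\gamma-1)/(2\gamma)}$.

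## 5 Discussion and Conclusion

We determined the order of the bias of alternate estimation with one hidden ReLU layer, under Assumption 1 and for sufficiently small $\epsilon$. The convergence theorem of Kato et al. does not extend to any finite width, even with infinite data and global optimization. Clipping the network output removes the obstruction.

Our analysis is in population, and we have not tracked how the constants depend on $d$. An explicit value of $\epsilon_m$ remains open, as does the behavior of the limit when $\epsilon$ is fixed and $m\to\infty$.

## Appendix

The constants $c,C>0$ may change from line to line. We write $\mathrm e(t)$ for the complex exponential of period one, and $\hat F(\xi)=\int F(x)\mathrm e(-x\cdot\xi)dx$.

We fix smooth even functions $\zeta_1,\dots,\zeta_d$ on $\mathbb R^d\setminus\{0\}$ that are homogeneous of degree zero and sum to one, with $\zeta_i(\xi)=0$ unless $|\xi_i|\ge|\xi|/(2\sqrt d)$. When working with $\zeta_i$, we list the $i$th coordinate first.

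For a network (3), a point $z$ and a Schwartz function $w$ on $\mathbb R$, integration by parts gives
$$\int g(t,z)w''(t)\,dt=2\sum_jc_jw(b_j+u_j\cdot z).\tag{4}$$
This is a form of the relation between ReLU networks and the Radon transform used by Ongie et al. (2020).

### A Proof of Lemma 1

Let $g_n$ be the minimizing sequence, with $\kappa_n=\mathbb E_X[\sigma(g_n)]\to\kappa'$. Put $V=V(\kappa,M)$. Since $\sigma'\le1/4$,
$$R^\kappa(g_n+b)\le R^\kappa(g_n)+b(\kappa_n-\kappa)+b^2/8 .$$
For $b<0$ the left side is at least $V$. Hence $b(\kappa'-\kappa)+b^2/8\ge0$ for all $b<0$, and so $\kappa'\le\kappa$. Under the hypothesis of (c) the same holds for $b>0$, which proves (c).

Next let $\phi_n(a)=R^\kappa(M-a(M-g_n))$ for $a\in[1/2,2]$. We have $\phi_n\ge V$ and $\phi_n(1)\to V$. Also $0\le\phi_n''\le\sup_{s\ge0}s^2e^{M-s/2}<\infty$. Therefore $\phi_n'(1)\to0$.

Let $H(t)=\log(1+e^t)-t\sigma(t)$. This is the binary entropy of $\sigma(t)$, so $0\le H\le\log2$. Differentiation gives
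$$\phi_n'(1)=M(\kappa-\kappa_n)+R^\kappa(g_n)-\mathbb E_X[H(g_n)].$$
Consequently
$$-V\le M(\kappa-\kappa')\le\log2-V.\tag{5}$$

For $g\le M$, (1) gives $R^\kappa(g)\ge\mathbb E_X[g_+]-\kappa\mathbb E_1[g]\ge-(\kappa-\pi_{\mathcal G})_+M$. The upper bound in (5) now proves (a). Finally,
$$V\le R^\kappa(Mv)\le\log2+M(\mathbb E_X[v_+]-\kappa\mathbb E_1[v]),$$
and the lower bound in (5) proves (b). ∎

### B Proof of Lemma 2

Fix $0<\kappa<\pi_{\mathcal N_{2m}}$, and take $g_n\in\mathcal N_m$ with $R^\kappa(g_n)\to V(\kappa,\infty)\in[0,\log2]$. We have
$$R^\kappa(g_n)\ge(1-\kappa/\pi_{\mathcal N_{2m}})\,\mathbb E_X[(g_n)_+],\qquad R^\kappa(g_n)\ge-\kappa\mathbb E_1[g_n].$$
Since $p_+$ is bounded below, $g_n$ is bounded in $L^1(\mathcal X)$.

We first replace $g_n$ by a uniformly bounded sequence, following the description of limits of networks by Dereich et al. (2023). A unit whose hyperplane misses $\mathcal X$ is affine on $\mathcal X$, so we may assume that all the hyperplanes meet $\mathcal X$. Along a subsequence they converge. Group the units by their limiting hyperplane $\{h_i=0\}$, with $h_i$ affine. Use $t_+=t+(-t)_+$ to give the units of each group the same orientation.

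On any compact subset of the interior of $\mathcal X$ that avoids the limiting hyperplanes, we have for large $n$
$$g_n=\ell_{0,n}+\sum_i\ell_{i,n}\mathbf 1\{h_i>0\},$$
where $\ell_{i,n}$ is the sum of the affine functions $a_j(\omega_j\cdot x-o_j)$ in group $i$. Groups whose limiting hyperplane misses the interior are absorbed into $\ell_{0,n}$.

By the $L^1$ bound, the affine function on each cell of this arrangement has bounded coefficients. Each $\ell_{i,n}$ with $i\ge1$ is the difference of these functions on two adjacent cells. Hence, along a further subsequence, $\ell_{i,n}\to\ell_i$ for all $i\ge0$.

If group $i$ has one unit, then $\ell_i\mathbf 1\{h_i>0\}$ is itself a unit. Otherwise we replace it by the two units $(nh_i+\ell_i)_+-(nh_i)_+$. This difference is bounded by $|\ell_i|$ and converges to $\ell_i\mathbf 1\{h_i>0\}$ almost everywhere. We obtain uniformly bounded $\tilde g_n\in\mathcal N_m$ such that $s_n=g_n-\tilde g_n\in\mathcal N_{2m}$ tends to zero almost everywhere.

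The functions $\log(1+e^{\tilde g_n+s_n})-\log(1+e^{\tilde g_n})-(s_n)_+$ are uniformly bounded and tend to zero almost everywhere. By dominated convergence and (1),
$$R^\kappa(g_n)-R^\kappa(\tilde g_n)=\mathbb E_X[(s_n)_+]-\kappa\mathbb E_1[s_n]+o(1)\ge o(1).$$
Thus $V(\kappa,M)=V(\kappa,\infty)$ for some integer $M$ depending on $\kappa$.

The functions $V(\cdot,M)$ and $V(\cdot,\infty)$ are finite and concave on $(0,\pi_{\mathcal N_{2m}})$, and hence continuous there. The relatively closed sets $\{\kappa:V(\kappa,M)=V(\kappa,\infty)\}$, $M=1,2,\dots$, cover this interval. By the Baire category theorem, one of them contains an interval inside the given subinterval. Equality persists for larger $M$, because $V$ is non-increasing in $M$. ∎

### C Proof of Lemma 3

We first show that if $F$ is supported in a ball whose radius depends only on $d$, and $\|F\|_{C^2}\le1$, then
$$|\alpha_g(F)|\le Cm^7\|g\|_{L^1(B_{\rho_0})}.\tag{6}$$

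**Step 1: Choosing $d$ lines.** Put $\tau_z(b,u)=b+u\cdot z$. We separate the points $\theta_j$ by random projections, as is done for finite mixtures (e.g., Doss et al., 2023). Draw $z_1,\dots,z_d$ uniformly from small fixed balls about the origin and the $d-1$ coordinate vectors. The maps $\tau_i=\tau_{z_i}$ then form a basis of the linear functionals on $\mathbb R^d$, with bounded inverse.

For a unit vector $\theta=(b,u)$, we have $\Pr(|\tau_i(\theta)|\le s)\le Cs$. Indeed, $|\tau_i(\theta)|\ge1/2$ if $|u|\le1/10$, and $\tau_i(\theta)$ has bounded density otherwise. By a union bound and Markov's inequality, we can fix the $z_i$ so that, for all $i,j,j'$,
$$|\tau_i(\theta_j-\theta_{j'})|\ge cm^{-2}|\theta_j-\theta_{j'}|,\qquad\int_{-T_0}^{T_0}|g(t,z_i)|dt\le C\|g\|_{L^1(B_{\rho_0})}.\tag{7}$$
Here $T_0$, and then $\rho_0$, are large constants depending on $d$.

**Step 2: Clustering.** For $n\ge0$, join two points $\theta_j$ if their distance is at most $2^{-n}/m$. Let $\mathcal P_n$ be the partition into connected components. Its cells have diameter at most $2^{-n}$ and are more than $2^{-n}/m$ apart. The partitions are nested and eventually consist of singletons.

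For each set $Q$ that occurs as a cell, fix $\theta_Q\in Q$, and let $P_Q$ be the first-order Taylor polynomial of $F$ at $\theta_Q$. Put $D_{0,Q}=P_Q$. For $n\ge1$, put $D_{n,Q}=P_Q-P_{Q'}$, where $Q'\in\mathcal P_{n-1}$ contains $Q\in\mathcal P_n$. Telescoping gives
$$\alpha_g(F)=\sum_n\sum_{Q\in\mathcal P_n}\sum_{\theta_j\in Q}c_jD_{n,Q}(\theta_j).\tag{8}$$
At most $m$ values of $n$ contribute, because the partition changes at most $m-1$ times. Only cells within distance one of the support of $F$ contribute.

**Step 3: Bounding one level.** Taylor's theorem gives $|D_{n,Q}(\theta_Q)|\le C4^{-n}$ and $|\nabla D_{n,Q}|\le C2^{-n}$. We can therefore write $D_{n,Q}=\sum_iD^i_{n,Q}\circ\tau_i$, where each $D^i_{n,Q}$ is affine on $\mathbb R$, with slope $O(2^{-n})$ and value $O(4^{-n})$ at $\tau_i(\theta_Q)$.

By (7), the sets $\tau_i(Q)$, $Q\in\mathcal P_n$, are at least $s_n=c2^{-n}m^{-3}$ apart. Take smooth cutoffs $\chi^i_{n,Q}$ that equal one on $\tau_i(Q)$ and are supported within $s_n/3$ of it, with first and second derivatives $O(s_n^{-1})$ and $O(s_n^{-2})$. Then $w_{n,i}=\sum_Q\chi^i_{n,Q}D^i_{n,Q}$ is supported in $[-T_0,T_0]$, and
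$$\|w_{n,i}''\|_\infty\le C(4^{-n}s_n^{-2}+2^{-n}s_n^{-1})\le Cm^6.$$
By (4), the $n$th term of (8) equals $\frac12\sum_i\int g(t,z_i)w_{n,i}''(t)dt$. Together with (7), this proves (6).

**Step 4: The extension.** Write $g=\ell+\sum_ja_j|\omega_j\cdot x-o_j|$. Take a smooth even $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$g_1=\sum_ja_j\chi(o_j)|\omega_j\cdot x-o_j|.$$
Let $\psi\in C_c^\infty$ satisfy $|\psi|\le(1+|x|)^{-d-2}$. Split $\int g_1\psi$ into $d$ sums using the weights $\zeta_i(\omega_j)$. With $t=x_i$, the $i$th sum is $\alpha_g(F)$ for
$$F(b,u)=\zeta_i(1,-u)\,\chi\Big(\frac b{\sqrt{1+|u|^2}}\Big)\int|t-b-u\cdot z|\,\psi(t,z)\,dt\,dz.$$
This function has bounded support. On that support, the integral and its first derivatives are bounded. Its second derivatives are at most $2\int(1+|z|)^2|\psi(b+u\cdot z,z)|dz\le C$. Thus (6) applies, and the supremum over $\psi$ gives the required bound for $g_1$.

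On $B_1$, the difference $g-g_1$ equals an affine function $\ell_1$, with $\|\ell_1\|_{L^1(B_1)}\le Cm^7\|g\|_{L^1(B_{\rho_0})}$. All norms on affine functions are equivalent, so $\bar g=g_1+\ell_1$ has the required properties. ∎

### D Proof of Lemma 4

Write $\alpha=\alpha_g$, and let $\eta$ be the integral in the statement. We multiply a test function by a high-frequency function that equals one at the relevant units. This leaves its $\alpha$-value unchanged, and moves its spectrum to where it can be read from $g$ on $\mathbb R\times Z$.

**Step 1: Reductions.** Let $q(z)=\mathbf 1_Z(z)\int|g(t,z)|(1+|t|)^{-A}dt$, so that $\int q=\eta$. By the weak-type Hardy–Littlewood maximal inequality, the concentric ball of half the radius contains a point $z_0$ with
$$\int_{|z-z_0|\le\delta}q\le C\eta\delta^{d-1}\qquad\text{for all }\delta>0.$$
Translate $z_0$ to the origin. This replaces $(b,u)$ by $(b+u\cdot z_0,u)$. It preserves the slopes and changes the Schwartz norms of $F$ by bounded factors. Now $Z\supset\{|z|\le r\}$ for a fixed $r\in(0,1]$, and summing over dyadic shells gives
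$$\int q(z)L^{d-1}(1+L|z|)^{-d}dz\le C\eta\qquad\text{for all }L>0.\tag{9}$$

Fix a real $\varphi\in C_c^\infty(B_1)$ with $\int\varphi^2=1$. For $\theta_0,\xi_0\in\mathbb R^d$, define
$$W(\theta)=\varphi(\theta-\theta_0)\mathrm e(\xi_0\cdot\theta),\qquad\rho=2+|\theta_0|+|\xi_0|.$$
Put
$$S=\sup_{\theta_0,\xi_0}\rho^{-(3A+3d+8)}|\alpha(W)|.$$
This is finite because $\alpha$ is a finite sum.

Fourier inversion gives $F=\iint\langle F,W\rangle W\,d\theta_0d\xi_0$, and the coefficients decay faster than any power of $\rho$. Hence there is a Schwartz norm $\|\cdot\|_*$, depending only on $A$ and $d$, such that
$$|\alpha(F)|\le S\|F\|_*\qquad\text{for all Schwartz }F.\tag{10}$$
It suffices to prove $S\le CK^2\eta$.

**Step 2: The high-frequency multiplier.** Fix $W$. At most $J=K\rho^d$ of the points $\theta_j$ lie in its support. Put
$$\Lambda=\Lambda_0\rho^2,\qquad T=C_1J\Lambda,$$
where $C_1\ge1$ is fixed below and $\Lambda_0\ge1$ is chosen last. No constant $C$ in this proof depends on $\Lambda_0$ or $W$.

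Let $\hat\phi$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $P$ be convolution with $\Lambda\phi(\Lambda\,\cdot)$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals one at each $b_j$ with $\theta_j\in\operatorname{supp}W$, is supported within $1/T$ of these points, and satisfies $|\chi^{(i)}|\le CT^i$ for $i\le3$.

The operator $v\mapsto P(\chi v)$ has norm at most $\Lambda\|\phi\|_\infty\cdot2J/T$ on $L^\infty$. We fix $C_1$ so that this is at most $1/2$. Then the equation
$$v=1+P(\chi v)$$
has a solution with $|v|\le2$. The equation also shows that $v$ is smooth, with $|v^{(i)}|\le C\Lambda^i$ for $i\le3$.

The Schwartz function $w=\chi v-P(\chi v)$ equals one at the chosen $b_j$, and $\hat w=0$ on $[-\Lambda,\Lambda]$. Moreover $\|w\|_1+\|w\|_\infty\le C$ and $\|w'''\|_\infty\le CT^3$.

For $L=\Lambda,2\Lambda,4\Lambda,\dots$, define $w_L$ by
$$\hat w_L(\lambda)=\hat w(\lambda)\big(\hat\phi(\lambda/L)-\hat\phi(2\lambda/L)\big).$$
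Then $w=\sum_Lw_L$, and $\hat w_L$ is supported in $L/2\le|\lambda|\le2L$ with $\|\hat w_L\|_1\le CL$. Bernstein's inequality gives $\|w_L\|_\infty\le C\min\{1,(T/L)^3\}$. With $\Phi_L(b,u)=W(b,u)w_L(b)$, we obtain
$$\alpha(W)=\sum_L\alpha(\Phi_L),\qquad\sum_LL^2\|w_L\|_\infty\le CT^2.\tag{11}$$

**Step 3: Frequencies outside a cone.** Write frequencies as $\xi=(\lambda,\nu)$. Fix a smooth $\beta$ that equals one near $\{1/2\le|\lambda|\le2\}\times\{0\}$ and is supported in $\{1/4\le|\lambda|\le4,\ |\nu|\le r|\lambda|\}$. Split $\Phi_L=\Phi^{\rm in}_L+\Phi^{\rm out}_L$, where $\hat\Phi^{\rm in}_L=\beta(\cdot/L)\hat\Phi_L$. We have
$$\hat\Phi_L(\xi)=\int\hat w_L(\lambda')\,\hat W(\xi-(\lambda',0))\,d\lambda'.$$
For every $n$, the derivatives of $\hat W$ of order $i$ are at most $C_{i,n}\rho^{i+n}(1+|\cdot|)^{-n}$. On the support of $1-\beta(\cdot/L)$, the argument of $\hat W$ in this integral has length at least $c(L+|\xi|)$.

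Since $\rho\le\sqrt L$, the derivatives of $\hat\Phi_L^{\rm out}$ of order $i$ are at most $C_{i,n}(L+|\xi|)^{1+i/2-n/2}$. Taking $n$ large gives $\|\Phi_L^{\rm out}\|_*\le C/L$. By (10),
$$\sum_L|\alpha(\Phi^{\rm out}_L)|\le CS/\Lambda_0.\tag{12}$$

**Step 4: Frequencies inside the cone.** Put
$$\psi(t,z)=\int\hat\Phi^{\rm in}_L(\lambda,\lambda z)|\lambda|^{d-1}\mathrm e(\lambda t)\,d\lambda.$$
This Schwartz function vanishes for $|z|>r$. The substitution $\nu=\lambda z$ gives $\int\psi(b+u\cdot z,z)dz=\Phi^{\rm in}_L(b,u)$. By (4),
$$2\alpha(\Phi^{\rm in}_L)=\int g\,\partial_t^2\psi.$$
Let $\tilde W(b,\nu)$ be the Fourier transform of $W$ in $u$. Up to an absolute constant factor, $\partial_t^2\psi(t,z)$ equals
$$L^{d+2}\int_{|b|\le\rho}w_L(b)\int|\mu|^{d+1}\beta(\mu,\mu z)\tilde W(b,L\mu z)\,\mathrm e(L\mu(t-b))\,d\mu\,db.$$
We have $|\nabla^i_\nu\tilde W|\le C\rho^{2i+d}(1+|\nu|)^{-i-d}$. For $|\mu|\ge1/4$, it follows that
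$$|\partial_\mu^i\tilde W(b,L\mu z)|\le C\rho^{2i+d}(1+L|z|)^{-d}.$$
Integrating by parts $A+2$ times bounds the inner integral by
$$C\rho^{2A+d+4}(1+L|z|)^{-d}(1+L|t-b|)^{-A-2}.$$
Since $1+|t|\le(1+\rho)(1+L|t-b|)$, integration in $b$ gives
$$|\partial_t^2\psi|\le C\rho^{3A+d+4}\|w_L\|_\infty L^{d+1}(1+L|z|)^{-d}(1+|t|)^{-A}.$$
By (9),
$$|\alpha(\Phi^{\rm in}_L)|\le C\rho^{3A+d+4}L^2\|w_L\|_\infty\eta.$$

We sum over $L$, using (11), (12) and $T^2=C_1^2\Lambda_0^2K^2\rho^{2d+4}$. Dividing by $\rho^{3A+3d+8}$ and taking the supremum over $W$ yields
$$S\le C\Lambda_0^2K^2\eta+CS/\Lambda_0.$$
Choose $\Lambda_0=\max\{1,2C\}$. Since $S$ is finite, the last term can be absorbed into the left side. ∎

### E Proof of Lemma 5

In this proof, norms of functions of $x$ are taken on $[-1,1]^d$.

**Step 1: Directions on a lattice.** Take a smooth $\vartheta$ supported in $1/8\le|\mu|\le1/2$ with $\sum_{j\ge0}\vartheta(2^j\mu)=1$ for $0<|\mu|\le1/4$. Split $U_N$ by the Fourier multipliers $\zeta_i(\xi)\vartheta(\xi_i/L)$, for $1\le i\le d$ and $L=N,N/2,N/4,\dots$. With $t=x_i$ and $\xi=L\mu(1,u)$, each piece has the form
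$$U_{i,L}(t,z)=L^d\iint a(\mu,u)\,\mathrm e(L\mu(t+u\cdot z))\,d\mu\,du.$$
Here $a$ is supported in $\{1/8\le|\mu|\le1/2,\ |u|\le2\sqrt d\}$, and each of its derivatives is bounded uniformly in $L$ and $N$. The sum of the pieces converges uniformly to $U_N$.

Let $\Delta\phi(s,u)=\phi(s+1,u)-\phi(s,u)$, and define
$$\mathcal S[\phi](t,z)=L^dN^{1-d}\sum_{u\in N^{-1}\mathbb Z^{d-1}}(\Delta^{d-1}\phi)\big(L(t+u\cdot z),u\big).$$
For smooth $a_0$ supported in $|u|\le2\sqrt d$, Poisson summation gives
$$N^{1-d}\sum_ua_0(u)\mathrm e(v\cdot u)=\sum_{j\in\mathbb Z^{d-1}}\hat a_0(Nj-v).\tag{13}$$
Take
$$\phi(s,u)=\int a(\mu,u)(\mathrm e(\mu)-1)^{1-d}\mathrm e(\mu s)\,d\mu.$$
Then $\mathcal S[\phi]$ is the Riemann sum in $u$ for $U_{i,L}$. Apply (13) with $v=L\mu z$, so that $|v|_\infty\le N/2$. The term $j=0$ gives $U_{i,L}$, and the others decay rapidly in $N$. Thus, for every $n$,
$$\|\mathcal S[\phi]-U_{i,L}\|_\infty\le C_nL^dN^{-n-d}.\tag{14}$$

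**Step 2: Cancellation at every frequency.** We claim that, for every real $\nu$,
$$\|\mathcal S[a_0(u)\mathrm e(\nu s)]\|_1\le CL\|a_0\|_{C^d}.\tag{15}$$
For $\nu=0$ the left side is zero. Otherwise, by (13), the function has modulus at most
$$L^d|\mathrm e(\nu)-1|^{d-1}\sum_j|\hat a_0(Nj-L\nu z)|.$$
As a function of $v=L\nu z$, the sum has period $N$ in each coordinate. Its integral over one period cell is $\int|\hat a_0|\le C\|a_0\|_{C^d}$. The cube $|v|_\infty\le L|\nu|$ is covered by at most $(1+2L|\nu|/N)^{d-1}$ cells. Hence the left side of (15) is at most
$$CL^d\min\{|\nu|,1\}^{d-1}\Big(\frac1{L|\nu|}+\frac2N\Big)^{d-1}\|a_0\|_{C^d}.$$
Since $L\le N$, this proves (15).

**Step 3: Kinks on a lattice.** Use a smooth partition of unity to write $\phi=\sum_{q\in\mathbb Z}\phi_q$, with $\phi_q$ supported in $|s-q|\le1$. The Schwartz norms of $\phi$ are uniformly bounded, so
$$\phi_q(s,u)=\int a_q(\mu,u)\mathrm e(\mu s)d\mu,\qquad\|a_q(\mu,\cdot)\|_{C^d}\le C(1+|q|)^{-6}(1+|\mu|)^{-4}.$$
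For an integer $J\ge1$, let $I_J$ be piecewise linear interpolation in $s$ at the points of $J^{-1}\mathbb Z$. Put $I_0=0$. With $H(s)=(1-|s|)_+$, Poisson summation gives, for $J\ge1$,
$$I_J[\mathrm e(\mu\,\cdot)](s)=\sum_{j\in\mathbb Z}\hat H(\mu/J+j)\,\mathrm e((\mu+Jj)s).$$
The coefficients are non-negative and sum to one, and $1-\hat H(\mu/J)\le C\mu^2/J^2$. The interpolation error of $\mathrm e(\mu s)$ is therefore a combination of exponentials whose coefficients have absolute sum at most $C\mu^2/J^2$. These coefficients do not depend on $u$, so (15) gives
$$\|\mathcal S[\phi_q-I_J\phi_q]\|_1\le CL(1+J)^{-2}(1+|q|)^{-6}.\tag{16}$$
For $J=0$, (16) follows directly from (15). The function $\mathcal S[I_J\phi_q]$ is a network with complex output weights and at most $CN^{d-1}J$ units.

Choose $J_q=\lfloor K(L/N)^{1/4}(1+|q|)^{-2}\rfloor$. Summed over $q$, the number of units is at most $CN^{d-1}K(L/N)^{1/4}$, and the error (16) is at most $CK^{-2}\sqrt{LN}$. Both bounds are geometric in $L$. We sum over $L$ and $i$, add (14), and take the real part. ∎

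### F Proofs of Theorem 1 and Corollary 1

Translations and dilations preserve the models and Assumption 1, up to the value of $C_0$. We take $x^*=0$ and put
$$\mathcal E(g)=\int_{\mathcal X}\big(g_-+|x|^\gamma g_+\big)dx.$$
By (1),
$$\pi_{\mathcal G}-\pi\asymp\inf_{g\in\mathcal G,\ \mathbb E_1[g]>0}\frac{\mathcal E(g)}{\mathbb E_1[g]}.\tag{17}$$
Suppose that $\|g\|_{L^1(\mathcal X)}=1$, that $|\Psi|\le1$, and that $\Psi\ge1/2$ on $B_\delta\subset\mathcal X$ with $\delta\le1$. The mass $s=1-\int_{B_\delta}g_+$ is at most $\delta^{-\gamma}\mathcal E(g)$. Hence
$$\int_{\mathcal X}g\Psi\ge\frac{1-s}2-s\ge\frac12-\frac32\delta^{-\gamma}\mathcal E(g).\tag{18}$$

**Lower bound.** Put $h=m^{-2/(2d+\gamma-1)}$, so that $mh^{d-1}=h^{-(1+\gamma)/2}$. Since $\mathbb E_1[g]\le C_0\|g\|_{L^1(\mathcal X)}$, it suffices to prove
$$\mathcal E(g)\ge ch^\gamma\|g\|_{L^1(\mathcal X)}\qquad\text{for all }g\in\mathcal N_m.\tag{19}$$
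The models increase with $m$, so we may assume that $m$ is large. Dilate so that $\mathcal X\supset B_{\rho_0}$, normalize $\|g\|_{L^1(\mathcal X)}=1$, and take $\bar g$ from Lemma 3. Fix an integer $A\ge d+2$ such that $h^{A-1-\gamma}m^7\to0$ as $m\to\infty$.

Choose the direction of the $t$-axis uniformly at random. The slope of each unit of $\bar g$ satisfies $\Pr(|u_j|\le s)\le Cs^{d-1}$. The $t$-coordinate of each $x$ with $|x|\ge1/4$ satisfies $\Pr(|t|\le s)\le Cs$. Taking expectations and using Markov's inequality, we can fix the axis so that
$$K:=1+\sum_j\min\{1,(h/|u_j|)^d\}\le C(1+mh^{d-1})\le Ch^{-(1+\gamma)/2}$$
and
$$\int_{1/4\le|x|\le1}|g|\,(1+|t|/h)^{-A}dx\le Ch\,\mathcal E(g).\tag{20}$$
If $|z|\le1/2$ and $|x|>1$, then $|t|\ge1/2$. Lemma 3 therefore gives
$$\int_{|z|\le1/2,\ |x|>1}|\bar g|\,(1+|t|/h)^{-A}dx\le Ch^Am^7.\tag{21}$$

The network $G(t,z)=h\bar g(ht,z)$ has slopes $u_j/h$, so it satisfies the hypothesis of Lemma 4 with this $K$. Fix a ball $Z\subset\{1/4\le|z|\le1/2\}$. By (20) and (21),
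$$\int_{\mathbb R\times Z}|G|(1+|t|)^{-A}\le Ch\,\mathcal E(g)+Ch^Am^7.$$

Fix $\phi$ such that $\hat\phi$ is smooth, even, non-positive and compactly supported away from zero, normalized by $\phi''(0)=1$. Then $|\phi''|\le1$. Fix a smooth $\chi:\mathbb R^{d-1}\to[0,1]$ supported in $|z|\le1/2$ with $\chi(0)=1$. The function
$$F(b,u)=\int\phi(b+u\cdot z)\chi(z)dz=\int\hat\phi(\lambda)\hat\chi(-\lambda u)\mathrm e(\lambda b)d\lambda$$
is Schwartz and does not depend on $m$. Put $\Psi(t,z)=\phi''(t/h)\chi(z)$. By (4) and Lemma 4,
$$\Big|\int\bar g\Psi\Big|=2|\alpha_G(F)|\le Ch^{-\gamma}\mathcal E(g)+Ch^{A-1-\gamma}m^7.$$
On the other hand, $\Psi\ge1/2$ on $B_{ch}$. Apply (18) to $\Psi\mathbf 1_{B_1}$, and use (21) outside $B_1$. This gives
$$\int\bar g\Psi\ge\frac12-Ch^{-\gamma}\mathcal E(g)-Ch^Am^7.$$
For large $m$, the last two displays imply (19).

**Upper bound.** Dilate so that $\mathcal X\subset[-1,1]^d$. Lemma 5 with $K=CN^{(1+\gamma)/2}$ gives, for large $N$, a network $g$ with at most $CN^{d+(\gamma-1)/2}$ units and $\|g-U_N\|_1\le N^{-\gamma}$.

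Since $U_N\ge0$ and $\int|x|^\gamma U_N\le CN^{-\gamma}$, any function this close to $U_N$ satisfies $\mathcal E(g)\le CN^{-\gamma}$ and $\mathbb E_1[g]\ge c$ for large $N$. Taking $N=\lfloor cm^{2/(2d+\gamma-1)}\rfloor$ in (17) proves the upper bound for large $m$. For bounded $m$ it follows from $\pi_{\mathcal N_m}\le1$.

The same construction gives the upper bound in Corollary 1. Conversely, any network as in the corollary has $\mathcal E(g)\le CN^{-\gamma}\|g\|_1$ on $[-1,1]^d$. By (19), its width is at least $cN^{d+(\gamma-1)/2}$. ∎

### G Proof of Theorem 2

By (1) and Theorem 1, there is $v\in\mathcal N_m$ with $\mathbb E_1[v]>0$ and
$$\mathbb E_X[v_+]/\mathbb E_1[v]\le\pi+2(\pi_{\mathcal N_m}-\pi).$$
Scale it so that $v\le1$. For large $M$, (2) gives $\pi^{(\infty)}-\pi\le3(\pi_{\mathcal N_m}-\pi)$. Theorem 1 now gives the upper bound.

For the lower bound, put $\kappa^*=\min\{\pi^{(0)},\pi_{\mathcal N_{2m}}\}>\pi$. By Lemmas 2 and 1(c), there is an interval $[\kappa_1,\kappa_2]\subset((\pi+\kappa^*)/2,\kappa^*)$ of positive length whose points are all fixed when $M\ge M_0$. Suppose also that $M\ge1/(\kappa_2-\kappa_1)$.

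The run starts above $\kappa_2$. If $\pi^{(k)}>\kappa_2$, then Lemma 1(a) and $\pi_{\mathcal N_m}\ge\pi_{\mathcal N_{2m}}>\kappa_2$ give $\pi^{(k+1)}\ge\kappa_2-1/M\ge\kappa_1$. If $\pi^{(k)}$ lies in the interval, it stays fixed. Hence
$$\pi^{(\infty)}-\pi\ge(\kappa^*-\pi)/2,$$
and Theorem 1 completes the proof. ∎

### H Proof of Theorem 3

**Lower bound.** Take $x^*=0$ and $\mathcal X\supset B_2$. Let $g\in\mathcal R_m$ satisfy $\|g\|_{L^1(\mathcal X)}=1$. Let $N$ be the least integer with $\binom{N+d-1}{d-1}>m$, so that $N\asymp m^{1/(d-1)}$. By counting dimensions, some nonzero real homogeneous polynomial $Q$ of degree $N$ vanishes at all the directions $\omega_j$ of $g$. Put
$$\varphi=Q(\partial)(1-|x|^2)_+^{N+3/2},\qquad\Psi(x)=\|\varphi\|_2^{-2}\int\varphi(x+x')\varphi(x')dx'.$$
Then $\varphi$ is $C^1$, $\Psi$ is supported in $B_2$, and $|\Psi|\le1$. The transform $\hat\Psi$ vanishes on each line $\mathbb R\omega_j$. Hence $\Psi$ integrates to zero over every hyperplane normal to $\omega_j$, and so $\int g\Psi=0$.

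Let $\nu=N+(d+3)/2$. At angular frequency of length $r$, the Fourier transform of $(1-|x|^2)_+^{N+3/2}$ is proportional to $r^{-\nu}J_\nu(r)$, where $J_\nu$ is the Bessel function. The Weber–Schafheitlin formula (Watson, 1944, §13.41) states that, for $0<s<2\nu+1$,
$$\int_0^\infty J_\nu(r)^2r^{-s}dr=\frac{\Gamma(s)\,\Gamma(\nu+\frac{1-s}2)}{2^s\,\Gamma(\frac{1+s}2)^2\,\Gamma(\nu+\frac{1+s}2)}.$$
In Plancherel's formula, the angular integral of $Q^2$ cancels from the following ratio:
$$\frac{\|\nabla\varphi\|_2^2}{\|\varphi\|_2^2}=\frac{\int_0^\infty J_\nu^2r^{-2}dr}{\int_0^\infty J_\nu^2r^{-4}dr}=\frac32\Big(\nu^2-\frac94\Big).$$
It follows that
$$1-\Psi(x)=\frac{\|\varphi(\cdot+x)-\varphi\|_2^2}{2\|\varphi\|_2^2}\le\frac34\nu^2|x|^2.$$
Thus (18) applies with $\delta=1/(2\nu)$ and gives $\mathcal E(g)\ge(2\nu)^{-\gamma}/3$. The lower bound follows from (17).

**Upper bound.** Take $\mathcal X\subset[-1,1]^d$, and fix an integer $q>(\gamma+1)/2$. For odd $N$, let $T_N$ be the Chebyshev polynomial, and put
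$$g(x)=\prod_{i=1}^d\Big(\frac{T_N(x_i)}{Nx_i}\Big)^{2q}.$$
Each quotient is a polynomial. Its modulus is at most $\min\{1,1/(N|x_i|)\}$, and it is at least $1/2$ when $|x_i|\le1/N$. Hence $\mathcal E(g)/\mathbb E_1[g]\le CN^{-\gamma}$.

Every polynomial of degree $n$ is a sum of $\binom{n+d-1}{d-1}$ ridge polynomials (Pinkus, 2015). So $g\in\mathcal R_m$ for some $m\le CN^{d-1}$, and (17) gives the upper bound. The statement on $\pi^{(k)}$ follows from (2) and $\pi_{\mathcal G}\ge\pi_{\mathcal R_m}$. ∎

### I Proof of Theorem 4

For $h\le1$, the function $v=(1-\|x-x^*\|_1/h)_+$ belongs to $\mathcal C$. It satisfies $\mathbb E_1[v]\ge ch^d$ and $\mathbb E_X[v]\le(\pi+Ch^\gamma)\mathbb E_1[v]$. By (2),
$$\pi^{(\infty)}-\pi\le Ch^\gamma+C/(Mh^d).$$
Since $M>1$, we may take $h=M^{-1/(d+\gamma)}$, which gives the bound from above.

For the bound from below, note that $\mathcal C$ is closed under $g\mapsto\min\{g,M\}$. If $\kappa\le(1-\epsilon)\pi$, the pointwise risk $p\log(1+e^g)-\kappa p_+g$ is non-decreasing in $g$ for $g\ge M$. Truncation therefore does not increase the risk, and $V(\kappa,M)=V(\kappa,\infty)$. By Lemma 1(c), every such $\kappa$ is fixed.

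By Lemma 1(a), a larger $\kappa$ is sent to a value of at least $(1-\epsilon)\pi-1/M$. Since $\epsilon\le1/M$, we conclude that $\pi^{(\infty)}\ge\pi-2/M$. ∎
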